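\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mypro}{Proposition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\UR}{U\!R}
\newcommand{\NX}{N\!X}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Xs}{X_{\mathrm{sec}}}
\newcommand{\ev}[1]{\mathsf{#1}}

\title{Non-deterministic Opacity Control against Intruders That See No More Than the Supervisor: Supremal Synthesis and 2EXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the enforcement of current-state opacity by non-deterministic supervisors, whose policy is public but whose online choices are hidden. Xie, Yin and Li gave a doubly-exponential algorithm that finds one such supervisor when the supervisor and the intruder observe the same events. We assume only that the intruder observes a subset of the events that the supervisor observes. For a plant with $n$ states and event set $\Sigma$, we decide whether opacity can be enforced and, if so, construct the \emph{supremal} supervisor, in time $2^{O(2^n/\sqrt n)}\mathrm{poly}(|\Sigma|)$. The order of the exponent is optimal: already for equal observations and eight events, the supremal supervisor may need $2^{\Omega(2^n/\sqrt n)}$ states. For equal observations and a fixed event set, we also prove that the existence problem is 2EXPTIME-complete and that, for some plants, every solution needs doubly-exponentially many states. Finally, existence becomes undecidable if the intruder observes all events of the supervisor and one more.
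\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{networked} control system can disclose confidential facts through the events that it makes visible. In Discrete-Event Systems (DES), this risk is commonly formalized by \emph{opacity} \cite{bryans,badouel}, which requires that no observation allow a passive intruder to conclude that the current state is secret. A recent overview of the area is \cite{yin26}.

When a plant is not opaque, a supervisor may be used to remove the revealing behavior. If the intruder is unaware of the supervisor, the problem has been solved for arbitrary event sets \cite{tong}. A public control policy is harder to handle, because removing one behavior can expose another. For public deterministic supervisors, Dubreil, Darondeau and Marchand \cite{dubreil} compute the supremal solution when the supervisor observes all controllable events and all events seen by the intruder. Yin and Lafortune \cite{yinlaf} allow unobservable controllable events when the two observations are equal. The recent algorithm of Cui, Ma, Giua and Yin \cite{cui} covers intruders that observe more than the supervisor.

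Xie, Yin and Li \cite{xie} showed that a supervisor gains power by publishing a \emph{set} of decisions and choosing among them privately. Their main result is a sound and complete synthesis algorithm for such non-deterministic supervisors under equal observations. It returns one solution, and maximal permissiveness is addressed only by a heuristic. For a plant with $n$ states and controllable events $\Sigma_c$, its state space is bounded by $O(2^{2^{n+|\Sigma_c|}})$. Reducing this cost is proposed there as future work. The overview \cite{yin26} still reports a doubly-exponential construction, and we know of no matching lower bound.

In this paper, we strengthen this synthesis theorem and determine the complexity of the problem. Let $\Sigma_o$ and $\Sigma_a$ be the events observed by the supervisor and by the intruder, respectively, and put
\[
N_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).
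\]
Our contributions are the following.
\begin{itemize}
\item For $\Sigma_a\subseteq\Sigma_o$ and arbitrary $\Sigma_c$, we decide whether a solution exists and, if so, construct one that contains the behavior of all others. The running time is $2^{(1+o(1))N_n}\mathrm{poly}(|\Sigma|)$ (Theorem~\ref{thm:main}). In particular, the number of events no longer appears in any exponent.
\item Even for $\Sigma_a=\Sigma_o$ and eight events, this supremal supervisor may need $2^{\Omega(N_n)}$ memory states (Theorem~\ref{thm:size}).
\item For $\Sigma_a=\Sigma_o$ and a fixed event set, deciding existence is 2EXPTIME-complete, and some solvable plants admit no solution with fewer than $2^{2^{\Omega(n)}}$ memory states (Theorem~\ref{thm:hard}). Thus the problem of \cite{xie} has no singly-exponential algorithm.
\item For $\Sigma_a\subseteq\Sigma_o$ and unbounded event sets, the Exponential Time Hypothesis (ETH) rules out deciding existence in time $2^{o(N_n)}\mathrm{poly}(|\Sigma|)$ (Theorem~\ref{thm:eth}).
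\item If $\Sigma_a$ consists of $\Sigma_o$ and one further event, existence is undecidable (Theorem~\ref{thm:und}).
\end{itemize}

Several ingredients come from earlier work. Languages achievable by non-deterministic supervisors are closed under union \cite{inan,kumar}, and so are opaque languages \cite{badouel}. A supremal solution is therefore to be expected, and our concern is its construction and size. Families of state estimates serve as information states in \cite{xie}, and updating them only at the intruder's observations follows \cite{dubreil}. We show that such a family matters only up to closure under unions, and that the decisions for all its members can be specified by one set of plant states. The 2EXPTIME-hardness proof uses a privately watched tape cell, a device from games of imperfect information \cite{reif,gripon}. The undecidability proof chains the views of two observers, in the spirit of \cite{meyden}.

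Section~\ref{sec:pre} fixes the model and Section~\ref{sec:prob} states the problem. Section~\ref{sec:is} introduces the information states used by the algorithm of Section~\ref{sec:syn}. The lower bounds are proved in Section~\ref{sec:low} and undecidability in Section~\ref{sec:und}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{System Model}
The plant is a deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with $n=|X|$ states, partial transition function $\delta$ and generated language $\Lg(G)$. The subsets $\Sigma_c,\Sigma_o,\Sigma_a$ of $\Sigma$ are as above. We write $\Sigma_{uc}=\Sigma\setminus\Sigma_c$ and $\Sigma_{uo}=\Sigma\setminus\Sigma_o$, and ``observable'' always refers to $\Sigma_o$. The natural projections onto $\Sigma_o^*$ and $\Sigma_a^*$ are $P_o$ and $P_a$.

The set of control decisions is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. In examples and reductions, we list only the controllable events of a decision. For $m\subseteq X$, $\gamma\in\Gamma$ and $\sigma\in\Sigma$, let
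\begin{align*}
\UR_\gamma(m)&=\{\delta(x,u):x\in m,\ u\in(\Sigma_{uo}\cap\gamma)^*\},\\
\NX_\sigma(m)&=\{\delta(x,\sigma):x\in m\},
\end{align*}
where undefined values are omitted. Both operators distribute over unions.

\subsection{Non-deterministic Supervisory Control}
We use the control mechanism of \cite{xie}. A \emph{history} is a sequence $\rho=\gamma_0\sigma_1\cdots\gamma_{t-1}\sigma_t\in(\Gamma\Sigma_o)^*$. A \emph{supervisor} is a map
\[
S:(\Gamma\Sigma_o)^*\to 2^\Gamma\setminus\{\emptyset\}.
\]
At $\rho$ it \emph{offers} the decisions in $S(\rho)$, picks one, and applies it until the next observable event. Accordingly, a string $u_0\sigma_1u_1\cdots\sigma_tu_t\in\Lg(G)$, with $\sigma_i\in\Sigma_o$ and $u_i\in\Sigma_{uo}^*$, belongs to $\Lg(S/G)$ if there are decisions
\[
\gamma_i\in S(\gamma_0\sigma_1\cdots\gamma_{i-1}\sigma_i),\qquad 0\le i\le t,
\]
with $u_i\in\gamma_i^*$ for $i\le t$ and $\sigma_{i+1}\in\gamma_i$ for $i<t$. We then say that the string is \emph{generated}. The language $\Lg(S/G)$ is prefix-closed, and two further facts follow at once from the definition.
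\begin{enumerate}[(F1)]
\item If $s$ is generated, $\sigma\in\Sigma_{uc}$ and $s\sigma\in\Lg(G)$, then $s\sigma$ is generated.
\item Let $u_0\sigma_1\cdots\sigma_tu_t$ be generated, and let each $u_i'\in\Sigma_{uo}^*$ contain no controllable event that is absent from $u_i$. Then every prefix of $u_0'\sigma_1\cdots\sigma_tu_t'$ that lies in $\Lg(G)$ is generated.
\end{enumerate}

The supervisor's state estimate is given by $m(\epsilon)=\{x_0\}$ and
\[
m(\rho\gamma\sigma)=
\begin{cases}
\NX_\sigma(\UR_\gamma(m(\rho)))&\text{if }\sigma\in\gamma,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
We call $\rho$ an \emph{$S$-history} if $m(\rho)\ne\emptyset$ and each decision in $\rho$ is offered by $S$ at the prefix preceding it.

\subsection{Opacity}
Let $\Xs\subseteq X$ be the set of secret states. The intruder knows $G$ and $S$ and sees the events in $\Sigma_a$, but not the decisions picked. Its estimate after $w\in\Sigma_a^*$ is
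\[
I_S(w)=\{\delta(x_0,s):s\in\Lg(S/G),\ P_a(s)=w\}.
\]
\begin{mydef}\upshape
A supervisor $S$ \emph{enforces opacity}, or is a \emph{solution}, if for every $w\in\Sigma_a^*$ either $I_S(w)=\emptyset$ or $I_S(w)\not\subseteq\Xs$.
\end{mydef}
For $\Sigma_a=\Sigma_o$, this is the notion studied in \cite{xie}.

Several plants below contain a \emph{trap} $\bot$. This is a secret state whose only outgoing transition is a self-loop with an uncontrollable event $\ev{alarm}\in\Sigma_o\cap\Sigma_a$ that occurs nowhere else. By (F1), no solution generates a string that reaches $\bot$.

\section{Supremal Non-deterministic Supervisors}\label{sec:prob}
\subsection{Motivating Example}
A smaller decision gives the supervisor a sharper estimate, which may permit more behavior later. A permissive supervisor must therefore offer small decisions along with large ones.

\begin{myexm}\label{ex:1}\upshape
Let $\Sigma_c=\{c_1,c_2\}$ and $\Sigma_o=\Sigma_a=\{o,\ev{alarm}\}$. The plant has initial state $0$, a trap $\bot$ and transitions
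\[
0\xrightarrow{c_1}1\xrightarrow{c_2}2,\qquad
1\xrightarrow{o}3\xrightarrow{c_1}5,\qquad
2\xrightarrow{o}4\xrightarrow{c_1}\bot .
\]
Only $2$ and $5$ are non-secret. A solution must offer $\{c_1,c_2\}$ initially, so that $2\in I_S(\epsilon)$. Then $o$ can be observed, so $5$ must be reachable too. After the history $\{c_1,c_2\}o$ the estimate is $\{3,4\}$, and $c_1$ cannot be enabled. Hence $\{c_1\}$ must also be offered initially. Offering both, and enabling $c_1$ again only after $\{c_1\}o$, is a solution.
\end{myexm}

The example shows that restricting decision sets to pairwise incomparable decisions, a simplification made in \cite[Remark~1]{xie}, can lose solvability. We do not impose this restriction.

\subsection{Problem Formulation}
\begin{mydef}\upshape
A solution $S^*$ is \emph{supremal} if $S(\rho)\subseteq S^*(\rho)$ for every solution $S$ and every $S$-history $\rho$.
\end{mydef}
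In particular, a supremal solution satisfies $\Lg(S/G)\subseteq\Lg(S^*/G)$ for every solution $S$, deterministic or not.

\begin{myprob}\label{prob}
Given $G$, $\Sigma_c$, $\Sigma_o$, $\Sigma_a$ and $\Xs$, decide whether a solution exists and, if so, construct a supremal one.
\end{myprob}

\section{Union-Closed Information States}\label{sec:is}
In this section and the next, we assume $\Sigma_a\subseteq\Sigma_o$.

\subsection{Information Structure}
For a history $\rho=\gamma_0\sigma_1\cdots\gamma_{t-1}\sigma_t$, let $\bar\rho=P_a(\sigma_1\cdots\sigma_t)$. For a supervisor $S$ and $w\in\Sigma_a^*$, define
\begin{align*}
\mathcal M_S(w)&=\{m(\rho):\bar\rho=w\},\\
\mathcal Z_S(w)&=\{\UR_\gamma(m(\rho)):\bar\rho=w,\ \gamma\in S(\rho)\},
\end{align*}
where $\rho$ ranges over $S$-histories. Since the intruder sees no event of $\Sigma_{uo}$, we have
\begin{equation}\label{eq:est}
I_S(w)=\bigcup\mathcal Z_S(w).
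\end{equation}

For a family $\A\subseteq2^X$, let $\langle\A\rangle$ consist of all unions of members of $\A$, including the empty union.

\begin{mydef}\upshape
An \emph{information state} is a family $\A\subseteq2^X$ with $\langle\A\rangle=\A$. The set of information states is denoted by $\mathbb I$.
\end{mydef}

Alekseev \cite{alekseev} proved that the number of intersection-closed families of subsets of an $n$-element set is $2^{(1+o(1))N_n}$. Taking complements gives
\begin{equation}\label{eq:count}
|\mathbb I|\le2^{(1+o(1))N_n}.
\end{equation}

\subsection{Information Flow inside a Target Set}
Instead of assigning a decision set to each member of $\A$, we choose one \emph{target set} $T\subseteq X$ and allow whatever keeps the plant in $T$ until the intruder's next observation. For any family $\A\subseteq 2^X$, let $\R(\A,T)$ be the least family that obeys the following rules for all $\gamma\in\Gamma$.
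\begin{enumerate}[(R1)]
\item If $m\in\A$ and $\UR_\gamma(m)\subseteq T$, then $\UR_\gamma(m)\in\R(\A,T)$.
\item If $z\in\R(\A,T)$, $\sigma\in\Sigma_o\setminus\Sigma_a$ and $\UR_\gamma(\NX_\sigma(z))\subseteq T$, then $\UR_\gamma(\NX_\sigma(z))\in\R(\A,T)$.
\end{enumerate}
When the intruder sees $\sigma\in\Sigma_a$, the information state becomes
\[
\Next_\sigma(\A,T)=\langle\{\NX_\sigma(z):z\in\R(\A,T)\}\rangle .
\]
Both $\R$ and $\Next_\sigma$ are monotone in $\A$ and in $T$. The next result explains why adding unions does no harm.

\begin{mypro}\label{pro:union}
Let $\A,\B\subseteq2^X$. If every $m\in\A$ with $m\subseteq T$ lies in $\langle\B\rangle$, then $\R(\A,T)\subseteq\langle\R(\B,T)\rangle$.
\end{mypro}
\begin{proof}
We use induction on the rules. In (R1), we have $m\subseteq\UR_\gamma(m)\subseteq T$, so $m=\bigcup_jm_j$ with $m_j\in\B$. Then $\UR_\gamma(m)=\bigcup_j\UR_\gamma(m_j)$. Each term is contained in $T$ and hence belongs to $\R(\B,T)$. In (R2), the induction hypothesis gives $z=\bigcup_jz_j$ with $z_j\in\R(\B,T)$, and the same argument applies to the terms $\UR_\gamma(\NX_\sigma(z_j))$.
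\end{proof}

\section{Synthesis of the Supremal Supervisor}\label{sec:syn}
\subsection{The Largest Target Set}
\begin{mydef}\label{def:inv}\upshape
A pair $(\A,T)\in\mathbb I\times2^X$ is \emph{admissible} if
\begin{enumerate}[({A}1)]
\item $\bigcup\R(\A,T)=T$;
\item $\NX_\sigma(T)\subseteq T$ for all $\sigma\in\Sigma_{uc}\setminus\Sigma_a$;
\item $T=\emptyset$ or $T\not\subseteq\Xs$.
\end{enumerate}
A set $\mathbb W$ of admissible pairs is \emph{invariant} if, for all $(\A,T)\in\mathbb W$ and $\sigma\in\Sigma_{uc}\cap\Sigma_a$, there is a set $T'$ with
\begin{equation}\label{eq:inv}
\NX_\sigma(T)\subseteq T'\quad\text{and}\quad(\Next_\sigma(\A,T),T')\in\mathbb W.
\end{equation}
\end{mydef}

A union of invariant sets is invariant, so there is a largest one, $\mathbb W^*$. It contains every pair $(\A,\emptyset)$, because these pairs form an invariant set. Define
\[
T^*(\A)=\bigcup\{T:(\A,T)\in\mathbb W^*\}.
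\]

\begin{mypro}\label{pro:max}
For all $\A,\B\in\mathbb I$, we have $(\A,T^*(\A))\in\mathbb W^*$, and $\B\subseteq\A$ implies $T^*(\B)\subseteq T^*(\A)$.
\end{mypro}
\begin{proof}
Let $\mathbb W$ consist of all pairs $(\A,T_1\cup T_2)$ such that $\A\in\mathbb I$ and, for $i=1,2$, some $\A_i\subseteq\A$ satisfies $(\A_i,T_i)\in\mathbb W^*$. Such a pair satisfies (A1) by monotonicity of $\R$, while (A2) and (A3) are preserved by unions.

Given $\sigma\in\Sigma_{uc}\cap\Sigma_a$, choose $T_i'$ for $(\A_i,T_i)$ as in \eqref{eq:inv}. Since $\Next_\sigma(\A_i,T_i)\subseteq\Next_\sigma(\A,T_1\cup T_2)$, the set $T_1'\cup T_2'$ satisfies \eqref{eq:inv} for $(\A,T_1\cup T_2)$ and $\mathbb W$. Thus $\mathbb W$ is invariant, and $\mathbb W\subseteq\mathbb W^*$. Taking $\A_1=\A_2=\A$ repeatedly proves the first claim. Taking $\A_1=\A_2=\B$ and $T_1=T_2=T^*(\B)$ proves the second.
\end{proof}

\subsection{The Synthesis Algorithm}
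The algorithm lists the admissible pairs and deletes pairs that violate \eqref{eq:inv} until none does. This yields $\mathbb W^*$ and the table $T^*$. For $w\in\Sigma_a^*$ and $\sigma\in\Sigma_a$, put
\begin{gather*}
\A_\epsilon=\{\emptyset,\{x_0\}\},\qquad T_w=T^*(\A_w),\\
\A_{w\sigma}=\Next_\sigma(\A_w,T_w).
\end{gather*}
Proposition~\ref{pro:max}, (A2) and \eqref{eq:inv} give
\begin{equation}\label{eq:uc}
\NX_\sigma(T_w)\subseteq T_{wP_a(\sigma)}\quad\text{for all }\sigma\in\Sigma_{uc}.
\end{equation}

If $x_0\notin T_\epsilon$, the algorithm reports that there is no solution. Otherwise it returns the following supervisor $S^*$. At a history $\rho$ with $\bar\rho=w$ and $m(\rho)\subseteq T_w$, it offers every $\gamma\in\Gamma$ for which $z=\UR_\gamma(m(\rho))$ satisfies
\begin{equation}\label{eq:rule}
z\subseteq T_w,\qquad
\NX_\sigma(z)\subseteq T_{wP_a(\sigma)}\ \text{ for all }\sigma\in\gamma\cap\Sigma_o.
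\end{equation}
By \eqref{eq:uc}, the decision $\Sigma_{uc}$ qualifies, so $S^*(\rho)\neq\emptyset$. At all other histories, $S^*$ offers only $\Sigma_{uc}$. Online, the supervisor stores the pair $(\A_w,m(\rho))$, and its decision sets are represented by the test \eqref{eq:rule}.

\begin{myexm}\upshape
In Example~\ref{ex:1}, we obtain $T_\epsilon=\{0,1,2\}$, $\A_o=\{\emptyset,\{3\},\{3,4\}\}$ and $T_o=\{3,4,5\}$. Thus $S^*$ offers all four decisions initially and after $\{c_1\}o$. After $\{c_1,c_2\}o$ it offers $\emptyset$ and $\{c_2\}$.
\end{myexm}

\subsection{Correctness and Complexity}
We first show that the target sets are exactly the intruder's estimates under $S^*$.

\begin{mypro}\label{pro:sound}
If $x_0\in T_\epsilon$, then $I_{S^*}(w)=T_w$ for all $w\in\Sigma_a^*$. Consequently, $S^*$ is a solution.
\end{mypro}
\begin{proof}
Write $\mathcal M$ and $\mathcal Z$ for $\mathcal M_{S^*}$ and $\mathcal Z_{S^*}$. By \eqref{eq:rule} and induction, every $S^*$-history satisfies $m(\rho)\subseteq T_{\bar\rho}$. Hence \eqref{eq:est} and \eqref{eq:rule} give $I_{S^*}(w)\subseteq T_w$. For the reverse inclusion, we use two observations.
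\begin{enumerate}[(a)]
\item If $m\in\mathcal M(w)$, $\gamma\in\Gamma$ and $\UR_\gamma(m)\subseteq T_w$, then $\UR_\gamma(m)\in\mathcal Z(w)$.
\item If $z\in\mathcal Z(w)$, $\sigma\in\Sigma_o$ and $\emptyset\ne\NX_\sigma(z)\subseteq T_{wP_a(\sigma)}$, then $\NX_\sigma(z)\in\mathcal M(wP_a(\sigma))$.
\end{enumerate}
For (a), the decision $\Sigma_{uc}\cup(\gamma\cap\Sigma_{uo})$ has the same unobservable reach as $\gamma$, and it satisfies \eqref{eq:rule} by \eqref{eq:uc}. For (b), add $\sigma$ to an offered decision that produces $z$. The new decision still produces $z$ and still satisfies \eqref{eq:rule}.

Induction on (R1) and (R2), using (a) and (b), now gives
\begin{equation}\label{eq:sat}
\R(\mathcal M(w),T_w)\subseteq\mathcal Z(w)\cup\{\emptyset\}.
\end{equation}
We prove by induction on $w$ that
\begin{equation}\label{eq:claim}
\R(\A_w,T_w)\subseteq\langle\mathcal Z(w)\rangle .
\end{equation}
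By Proposition~\ref{pro:union} and \eqref{eq:sat}, it suffices to show that every $m\in\A_w$ with $m\subseteq T_w$ lies in $\langle\mathcal M(w)\rangle$. This is clear for $w=\epsilon$.

Assume \eqref{eq:claim} for $w$, and let $m\in\A_{w\sigma}$ with $m\subseteq T_{w\sigma}$. By the definition of $\Next_\sigma$ and \eqref{eq:claim}, $m$ is a union of sets $\NX_\sigma(z)$ with $z\in\mathcal Z(w)$. Each of them is contained in $T_{w\sigma}$, so by (b) it is empty or belongs to $\mathcal M(w\sigma)$. This completes the induction.

Finally, (A1), \eqref{eq:claim} and \eqref{eq:est} give $T_w\subseteq I_{S^*}(w)$. Opacity follows from (A3).
\end{proof}

Next, we compare $S^*$ with an arbitrary solution, which may have infinite memory.

\begin{mypro}\label{pro:complete}
If $S$ is a solution, then $x_0\in T_\epsilon$, and $S(\rho)\subseteq S^*(\rho)$ for every $S$-history $\rho$.
\end{mypro}
\begin{proof}
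Write $I_w=I_S(w)$, and define $\B_\epsilon=\A_\epsilon$ and $\B_{w\sigma}=\Next_\sigma(\B_w,I_w)$. We claim that
\begin{equation}\label{eq:ZR}
\mathcal Z_S(w)\subseteq\R(\B_w,I_w)\quad\text{for all }w.
\end{equation}
Let $\rho$ be an $S$-history with $\bar\rho=w$ and let $\gamma\in S(\rho)$, so that $\UR_\gamma(m(\rho))\subseteq I_w$. We use induction on the length of $\rho$. If $\rho=\epsilon$, then (R1) applies. If $\rho=\rho'\gamma'\sigma$, then $m(\rho)=\NX_\sigma(z)$ with $z\in\R(\B_{\bar\rho'},I_{\bar\rho'})$ by the induction hypothesis. For $\sigma\in\Sigma_a$, this means $m(\rho)\in\B_w$, and (R1) applies. For $\sigma\notin\Sigma_a$, we have $\bar\rho'=w$, and (R2) applies. This proves \eqref{eq:ZR}.

Each pair $(\B_w,I_w)$ satisfies (A1) by \eqref{eq:est} and \eqref{eq:ZR}, (A2) by (F1), and (A3) by opacity. Also, (F1) gives $\NX_\sigma(I_w)\subseteq I_{w\sigma}$ for $\sigma\in\Sigma_{uc}\cap\Sigma_a$. These pairs thus form an invariant set, so $I_w\subseteq T^*(\B_w)$. By monotonicity of $T^*$ and $\Next_\sigma$, induction on $w$ yields $\B_w\subseteq\A_w$ and $I_w\subseteq T_w$. In particular, $x_0\in T_\epsilon$.

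For $\rho$ and $\gamma$ as above, the set $z=\UR_\gamma(m(\rho))$ satisfies $m(\rho)\subseteq z\subseteq I_w$, and $\NX_\sigma(z)\subseteq I_{wP_a(\sigma)}$ for all $\sigma\in\gamma\cap\Sigma_o$. Hence \eqref{eq:rule} holds, and $\gamma\in S^*(\rho)$.
\end{proof}

\begin{mythm}\label{thm:main}
Let $\Sigma_a\subseteq\Sigma_o$. A solution exists if and only if $x_0\in T_\epsilon$. In that case, $S^*$ is a supremal solution with at most $2^{(1+o(1))N_n}$ memory states. The algorithm solves Problem~\ref{prob} in time $2^{(1+o(1))N_n}\mathrm{poly}(|\Sigma|)$ on a random-access machine.
\end{mythm}
\begin{proof}
Correctness follows from Propositions~\ref{pro:sound} and~\ref{pro:complete}, and $S^*$ has at most $2^n|\mathbb I|$ memory states. By \eqref{eq:count}, it remains to bound the time by $|\mathbb I|\,2^{O(n)}\mathrm{poly}(|\Sigma|)$.

Store families as bit vectors of length $2^n$ in a trie. Every information state is reached from $\{\emptyset\}$ by repeatedly adding one set and closing under unions. A graph search therefore lists $\mathbb I$ in time $|\mathbb I|\,2^{O(n)}$.

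The set $\Gamma$ need not be enumerated. For $z\subseteq X$, let
\[
\gamma_z=\Sigma_o\cup\{\sigma\in\Sigma_{uo}:\NX_\sigma(z)\subseteq z\}.
\]
If $z=\UR_\gamma(m)$, then $\gamma\subseteq\gamma_z$, and so $z\subseteq\UR_{\gamma_z}(m)\subseteq z$. Thus some decision leads from $m$ to $z$ if and only if $\gamma_z\in\Gamma$ and $\UR_{\gamma_z}(m)=z$. It follows that $\R(\A,T)$, all $\Next_\sigma(\A,T)$ and admissibility can be computed in time $2^{O(n)}\mathrm{poly}(|\Sigma|)$ per pair.

For each admissible pair and each $\sigma\in\Sigma_{uc}\cap\Sigma_a$, count the remaining pairs that witness \eqref{eq:inv}, and delete the pair when one of its counters is zero. With reverse pointers, each of the at most $|\mathbb I|\,4^n|\Sigma|$ links is processed once.
\end{proof}

\section{Lower Bounds}\label{sec:low}
The memory bounds below also cover randomized memory updates. An \emph{implementation} of $S$ is a finite automaton whose closed loop with $G$ generates $\Lg(S/G)$ and which operates as follows. It picks a decision from a set determined by its memory state. On an observable event, it picks its next state from a set determined by the current state, the decision and the event. We use the fooling-set argument \cite{birget} in the following form.

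\begin{mypro}\label{pro:fool}
Let $W=P_o(\Lg(S/G))$. Suppose that $\alpha_i\omega_i\in W$ for $1\le i\le r$, and that $\alpha_i\omega_j\notin W$ or $\alpha_j\omega_i\notin W$ whenever $i\neq j$. Then every implementation of $S$ has at least $r/(n|\Gamma|)$ states.
\end{mypro}
\begin{proof}
The triples of a memory state, a decision and a plant state form a non-deterministic automaton with silent moves that accepts $W$. Fix an accepting run on each $\alpha_i\omega_i$. The states reached after the prefixes $\alpha_i$ are distinct, since otherwise two runs could exchange their suffixes.
\end{proof}

\subsection{Size of the Supremal Supervisor}
Since $N_{k+1}\le2N_k$, the following bound matches Theorem~\ref{thm:main} up to a constant factor in the exponent.

\begin{mythm}\label{thm:size}
For every $n\ge9$, there is a solvable plant with $n$ states, eight events and $\Sigma_a=\Sigma_o$ for which every implementation of a supremal solution has at least $2^{N_{n-7}}/(8n)$ states.
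\end{mythm}
\begin{proof}
Let $k=n-7$, $h=\lfloor k/2\rfloor$, $[k]=\{1,\dots,k\}$ and $H=\{1,\dots,h\}$. Let $\mathcal H$ be the family of $h$-element subsets of $[k]$, and let $\pi_1,\pi_2$ generate the symmetric group on $[k]$.

The observable events are $\pi_1,\pi_2,\ev{mark},\ev{go},\ev{ask},\ev{alarm}$, and the unobservable ones are $\ev{load},\ev{test}$. Let $\Sigma_c=\{\ev{load},\ev{test},\ev{go}\}$. The state set is $[k]\cup\{x_0,a,g,y,d,f,\bot\}$, and only $f$ and the trap $\bot$ are secret. The transitions are as follows.
\begin{itemize}
\item Event $\pi_i$ permutes $[k]$ as named and loops at $x_0,g,d$.
\item Event $\ev{mark}$ leads from $a$ to $g$ and loops at $x_0$, $g$ and every $j\in[k]$.
\item Event $\ev{go}$ leads from $x_0$ to $d$ and loops at $g$ and every $j\in[k]$.
\item Event $\ev{load}$ labels the path $x_0\to a\to1\to2\to\cdots\to h$.
\item Event $\ev{test}$ leads from $g$ to $y$ and from $[k]\setminus H$ to $\bot$.
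\item Event $\ev{ask}$ leads from $d$ to $f$ and loops at $y$.
\end{itemize}
For $v\in\{\pi_1,\pi_2,\ev{mark}\}^*$, let $\varphi_v$ be the permutation that $v$ induces on $[k]$, and put
\[
\mathcal C(v)=\{\varphi_{v_2}(H):v=v_1\,\ev{mark}\,v_2\}.
\]
We claim that the observation $v\,\ev{go}$ occurs under some solution if and only if $\mathcal C(v)=\mathcal H$.

Suppose that it occurs, and take any $p\in\{\pi_1,\pi_2\}^*$. By (F2) and (F1), the string $v\,\ev{go}\,p\,\ev{ask}$ is generated, and it ends in $f$. Opacity requires a generated string with the same observation that ends in $y$. It must have the form
\begin{equation}\label{eq:wit}
v_1\,\ev{load}\,\ev{mark}\,v_2\,\ev{go}\,p\,\ev{test}\,\ev{ask},
\end{equation}
where $v=v_1\,\ev{mark}\,v_2$. By (F2), we may replace $\ev{load}$ by $\ev{load}^{1+j}$ for any $j\in H$. The plant is then in state $\varphi_{v_2p}(j)$ while $\ev{test}$ is enabled. Since $\bot$ is not reached, $\varphi_{v_2p}(H)=H$. Thus $\varphi_p^{-1}(H)\in\mathcal C(v)$ for all $p$, and $\mathcal C(v)=\mathcal H$.

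Conversely, let $\mathcal C(v)=\mathcal H$. At each history $\rho$, offer every $\gamma$ with $\bot\notin\UR_\gamma(m(\rho))$, except that $\ev{go}$ may be enabled only after the observation $v$. The only reachable secret state is then $f$, with observations of the form $v\,\ev{go}\,p\,\ev{ask}$. Given $p$, factor $v$ so that $\varphi_{v_2p}(H)=H$, and enable each controllable event only at the instant when \eqref{eq:wit} uses it. At the instant of $\ev{test}$, the estimate meets $[k]$ exactly in $H$. All these decisions are therefore offered, so \eqref{eq:wit} is generated. This proves the claim.

For $C\in\mathcal H$, choose $p,p'\in\{\pi_1,\pi_2\}^*$ with $\varphi_{p'}(H)=C$ and $\varphi_p=\varphi_{p'}^{-1}$, and form the block $p\,\ev{mark}\,p'$. For $\mathcal F\subseteq\mathcal H$, let $v_{\mathcal F}$ be the concatenation of the blocks of its members. Every block induces the identity, so $\mathcal C(v_{\mathcal F}v_{\mathcal F'})=\mathcal F\cup\mathcal F'$. By the claim, the plant is solvable, and $v_{\mathcal F}\,v_{\mathcal H\setminus\mathcal F'}\,\ev{go}$ is observed under a supremal solution if and only if $\mathcal F'\subseteq\mathcal F$. Apply Proposition~\ref{pro:fool} to the $2^{N_k}$ pairs $(v_{\mathcal F},\,v_{\mathcal H\setminus\mathcal F}\,\ev{go})$, with $|\Gamma|=8$.
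\end{proof}

\subsection{Hardness of Finding Any Solution}
Giving up supremality does not remove the double exponential. We show this in two steps: opacity control can simulate a game on words with hidden annotations, and this game can simulate an alternating machine with exponential space.

A \emph{monitor} consists of disjoint finite sets $E$ of actions and $\Delta$ of letters, a labeling $\lambda:E\to\Delta$, and a finite state set $V$ with a partial transition function $\xi:V\times E\to V$ and a non-empty set $V_0$ of start states. A word $u\in E^*$ is \emph{legal} if $\xi(v,u)$ is defined for \emph{every} $v\in V_0$. Let
\[
K=\{\lambda(u):u\text{ is legal}\}.
\]
This language is prefix-closed. The monitor also specifies $\Delta_0\subseteq\Delta$, a period $p\geq 1$ and a state $v_\forall$ such that, for all legal $u$,
\begin{equation}\label{eq:clock}
v_\forall\in\xi(V_0,u)\iff p\text{ divides }|u|.
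\end{equation}
A \emph{strategy} is a non-empty prefix-closed set $W\subseteq K$ such that each $w\in W$ has a one-letter extension in $W$, and $w\Delta_0\subseteq W$ whenever $w\in W$ and $p$ divides $|w|$.

Let $V_0=\{v_1,\dots,v_l\}$. The \emph{plant of the monitor} has the states
\[
\{i_1,\dots,i_l\}\cup V\cup(V\times\Delta)\cup\{d,\bot\},
\]
where $i_1$ is initial, $\bot$ is a trap, and only the states in $V\times\Delta$ are non-secret. Let $\Sigma_o=\Sigma_a=\Delta\cup\{\ev{alarm}\}$, $\Sigma_c=E$ and $\Sigma_{uo}=E\cup\{\iota,\iota'\}$. The transitions are
\begin{itemize}
\item $i_j\xrightarrow{\iota}i_{j+1}$ for $j<l$, and $i_j\xrightarrow{\iota'}v_j$ for $j\le l$;
\item $v\xrightarrow{e}(\xi(v,e),\lambda(e))$ if $\xi(v,e)$ is defined, and $v\xrightarrow{e}\bot$ otherwise, for $v\in V$ and $e\in E$;
\item $(v,a)\xrightarrow{a}v$ for $a\in\Delta$, and $v_\forall\xrightarrow{a}d$ for $a\in\Delta_0$.
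\end{itemize}

\begin{mypro}\label{pro:monitor}
If $S$ is a solution for this plant, then $P_o(\Lg(S/G))$ is a strategy. Conversely, if a strategy exists, then a solution exists.
\end{mypro}
\begin{proof}
Let $S$ be a solution and $W=P_o(\Lg(S/G))$. Since $\bot$ is not reached, $W\subseteq\Delta^*$. For $w=a_1\cdots a_t\in W$, opacity gives a generated string
\[
\iota^{j-1}\iota'\,e_1a_1\cdots e_ta_t\,e_{t+1},\qquad\lambda(e_i)=a_i\ (i\le t),
\]
that ends in $V\times\Delta$. By (F2), we may change $j$ to any other index. If $\xi(v_j,e_1\cdots e_{t+1})$ were undefined for some $j$, a prefix of the resulting string would reach $\bot$. Hence $e_1\cdots e_{t+1}$ is legal and $w\in K$. By (F1), $w\lambda(e_{t+1})\in W$. If $p$ divides $t$, then by \eqref{eq:clock} some $j$ puts the plant in $v_\forall$ just before $e_{t+1}$, and (F1) gives $w\Delta_0\subseteq W$. Thus $W$ is a strategy.

Conversely, let $W$ be a strategy. At a history
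\begin{equation}\label{eq:hist}
\{e_1\}\lambda(e_1)\cdots\{e_t\}\lambda(e_t),\qquad u=e_1\cdots e_t,
\end{equation}
let $S$ offer every $\{e\}$ such that $ue$ is legal and $\lambda(ue)\in W$. If there is no such $e$, or the history has another form, let it offer only $\emptyset$.

By induction, every $S$-history has its observation in $W$ and is of one of two kinds. Either its estimate is $\{d\}$, and nothing more can happen, or it has the form \eqref{eq:hist} with $u$ legal, and the states of $V$ that the plant can then occupy form $\xi(V_0,u)$. Indeed, in the latter case no offered decision reaches $\bot$. The next observation is either $\lambda(e)$ for the chosen $e$, or another letter of $\Delta_0$ that leads from $v_\forall$ to $d$. The second possibility requires $p$ to divide $t$, so both stay in $W$.

For $w\in W$, choose $wa\in W$ and a legal word $ue$ with label $wa$. Every prefix of $ue$ is legal and has its label in $W$. Hence $S$ can pick the actions of $ue$ one after another, and $I_S(w)$ meets $V\times\Delta$. So $S$ is a solution.
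\end{proof}

For the second step, fix a tape alphabet $\Lambda$. A \emph{machine} has a finite state set $Q$ and a circular tape of $2^k$ cells, initially blank. In each step, an adversary picks a bit $\beta$, and then a controller picks a bit $\eta$. If the state is $q$ and the scanned symbol is $a$, a partial function gives
\[
\tau(q,a,\beta,\eta)=(q',a',\kappa)\in Q\times\Lambda\times\{-1,1\},
\]
that is, the next state, the symbol written and the head move. If this value is undefined, the machine \emph{blocks}. The controller \emph{wins} if it can avoid blocking forever.

We describe one step by a \emph{round} $(a,\beta)\,\eta\,\#^k\,\ev{end}$ over $\Delta=\Delta_0\cup\{0,1,\#,\ev{end}\}$, where $\Delta_0=\Lambda\times\{0,1\}$. The bits $\beta,\eta$ in a sequence of rounds determine a run of the machine, up to blocking. A round reached by this run is a \emph{lie} if its symbol $a$ is not the symbol actually scanned.

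\begin{mypro}\label{pro:machine}
Given a machine, one can construct, in time polynomial in $k+|Q|$, a monitor with $O(k+|Q|)$ states whose alphabets depend only on $\Lambda$ and which has the following properties.
\begin{enumerate}[(i)]
\item If the controller wins, then a strategy exists.
\item If a strategy contains a sequence of rounds without lies, then the machine does not block on it, and the controller wins from the configuration reached.
\end{enumerate}
\end{mypro}
\begin{proof}
There are four actions $[b,b']$, $b,b'\in\{0,1\}$, with label $\#$. Every other letter labels exactly one action. The $k$ actions $[b_j,b_j']$, $0\le j<k$, of a round encode the numbers $r=\sum_jb_j2^j$ and $r'=\sum_jb_j'2^j$, taken modulo $2^k$. They will be the offsets of the head from a watched cell before and after the step. The monitor is the disjoint union of three automata.

The \emph{clock} is a cycle of $p=k+3$ states, started in $v_\forall$, that enforces the format of rounds. It ensures \eqref{eq:clock}.

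The \emph{ring} has the states $(j,x)$ with $0\le j<k$ and $x\in\{0,1,?\}$, and every $(j,?)$ is a start state. Action $[b,b']$ takes $(j,x)$ to $(j-1,x)$ if $j>0$. It takes $(0,x)$ to $(k-1,b')$ if $x\in\{b,?\}$, and is undefined there otherwise. Other actions leave the state unchanged. The run from $(j,?)$ checks that $b_j$ equals the bit $b_j'$ of the previous round. So the ring enforces exactly that $r$ equals the previous $r'$ in each round after the first.

The \emph{checker} stores a machine state $q$ and a symbol $s$, initially the start state and the blank. During a round it records $a,\beta,\eta$. With a constant number of flags, it also determines whether $r=0$, $r'=r+1$ and $r'=r-1$. On $\ev{end}$ it acts as follows.
\begin{itemize}
\item If $r=0$ and $a\ne s$, it enters a sink $\top$, where every action loops.
\item Otherwise, the transition is defined exactly when $\tau(q,a,\beta,\eta)=(q',a',\kappa)$ is defined and $r'=r+\kappa$. The checker then replaces $q$ by $q'$ and, if $r=0$, also $s$ by $a'$.
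\end{itemize}

The first value of $r$ is unconstrained and selects the watched cell. By induction, at the start of each round of a legal word, up to and including the first lie, $q$ is the true state, $r$ is the true offset and $s$ is the true content of the watched cell. In particular, $\top$ is not entered without a lie. This has two consequences.
\begin{enumerate}[(a)]
\item A sequence of rounds without lies belongs to $K$ if and only if the machine does not block on it. Any watched cell provides a legal word in that case.
\item A sequence of rounds with a lie belongs to $K$ if the machine does not block in a round before the first lie. To see this, watch the cell scanned at the first lie. The checker enters $\top$ in that round, and one may put $r'=r$ from then on.
\end{enumerate}

For (i), fix a winning policy. Let $W$ consist of the prefixes of all sequences of rounds in which $\eta$ follows the policy in every round before the first lie, if there is one, and throughout otherwise. By (a) and (b), $W\subseteq K$, so $W$ is a strategy.

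For (ii), let $w$ be a sequence of rounds without lies in a strategy $W$. By (a), the machine has not blocked. Let $a$ be the scanned symbol. For either $\beta$, the word $w(a,\beta)$ lies in $W$ and extends within $W$ to a complete round. This round supplies a reply $\eta$ and a longer sequence without lies in $W$. Repeating this avoids blocking forever.
\end{proof}

\begin{mythm}\label{thm:hard}
There are fixed event sets with $\Sigma_a=\Sigma_o$ and a constant $c>0$ for which the following hold.
\begin{enumerate}[(i)]
\item Deciding whether a solution exists is 2EXPTIME-complete and cannot be done in time $O(2^{2^{cn}})$.
\item For all large $n$, there is a solvable plant with $n$ states for which every implementation of every solution has at least $2^{2^{cn}}$ states.
\end{enumerate}
\end{mythm}
\begin{proof}
Fix $\Lambda$ with at least three symbols and large enough for the machine used in part (ii) below. Propositions~\ref{pro:monitor} and~\ref{pro:machine} turn a machine into a plant with $O(k+|Q|)$ states over fixed event sets. Since every strategy contains the empty sequence of rounds, the plant is solvable if and only if the controller wins.

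(i) Membership follows from Theorem~\ref{thm:main}. By \cite{cks}, a language decidable in deterministic time $2^{O(s(\ell))}$, where $s(\ell)\geq\ell$, is accepted by an alternating Turing machine in space $O(s(\ell))$. For $s(\ell)=2^{\mathrm{poly}(\ell)}$, we may assume that it has one tape over $\Lambda$, branches in two ways and halts on every branch. Given an input of length $\ell$, add $O(\ell)$ states that write the input. Let $\beta$ resolve universal choices and $\eta$ existential ones. Let accepting states run forever and rejecting states block. With $k=\log_2s(\ell)+O(1)$, the controller wins exactly when the input is accepted. This is a polynomial-time reduction from any language in 2EXPTIME.

By the time hierarchy theorem, some language is decidable in time $O(2^{2^\ell})$ but not in time $O(2^{2^{\ell/2}})$. For this language, the reduction gives $n\le C\ell$ for a constant $C$. An algorithm with running time $O(2^{2^{cn}})$ and $c\le1/(3C)$ would decide it in time $2^{O(2^{\ell/3})}$, a contradiction.

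(ii) Consider the following machine, whose state set does not depend on $k$. It marks its first cell and then moves right in each step until it returns to the mark. In a first phase it records the adversary's bits. These spell a word $x$: the pair $1b$ appends $b$, and a $0$ in place of a pair ends the phase. In a second phase it fills the remaining cells with the controller's bits, which form a word $y$. If the first phase is unfinished on returning to the mark, the machine runs forever. Otherwise it checks, ignoring both players, whether one of $x,y$ is a prefix of the other. It runs forever if so and blocks if not. The controller wins by copying $x$, so the plant is solvable.

Let $S$ be any solution and let $W=P_o(\Lg(S/G))$, which is a strategy. Put $L=2^{k-2}$ with $k\ge3$. For $x\in\{0,1\}^L$, the mark and the first phase take $2L+2$ cells, which leaves $2L-2\ge L$ cells for $y$. Extending words in $W$ round by round, we find a sequence $\alpha_x\omega_x\in W$ without lies, where $\alpha_x$ ends with a first phase spelling $x$ and $\omega_x$ is the entire second phase. By Proposition~\ref{pro:machine}(ii), the word written in $\omega_x$ begins with $x$.

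Only blank cells are scanned in the second phase. Hence, for $x'\ne x$ of length $L$, the sequence $\alpha_{x'}\omega_x$ also has no lies. It leads to a configuration from which the machine must block, so it is not in $W$. Proposition~\ref{pro:fool} now gives $2^L/(n|\Gamma|)$ memory states, where $n=O(k)$ and $|\Gamma|$ is constant. Padding with unreachable states covers all large $n$, for a small enough $c$.
\end{proof}

\begin{remark}\upshape
The supervisor built in Proposition~\ref{pro:monitor} offers only pairwise incomparable decisions. Theorem~\ref{thm:hard} therefore also holds under the restriction of \cite[Remark~1]{xie}.
\end{remark}

\subsection{The Exponent of the Decision Problem}
If the supervisor observes more than the intruder and the event set may grow, then under ETH the exponent in Theorem~\ref{thm:main} has the right order even for deciding existence.

\begin{mythm}\label{thm:eth}
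Unless ETH fails, the existence of a solution for plants with $\Sigma_a\subseteq\Sigma_o$ cannot be decided in time $2^{o(N_n)}\mathrm{poly}(|\Sigma|)$.
\end{mythm}
\begin{proof}
Under ETH, universality of non-deterministic automata with $q$ states over two letters cannot be decided in time $2^{o(q)}$ (cf.\ \cite{fernau}). We recall the reason. By \cite{ipz}, ETH excludes time $2^{o(M)}$ for 3-SAT with $M$ clauses. Let a word of length $3M$ assign a bit to each literal occurrence. An automaton with $O(M)$ states accepts the words that have the wrong length, falsify a clause, or give inconsistent values to two occurrences of a variable. It counts positions along one chain, and compares two positions by jumping into one of two countdown chains. It is universal exactly when the formula is unsatisfiable.

Given an automaton with $q$ states and one initial state, take the least $k\ge2$ with $N_k\ge q$, and let $h=\lfloor k/2\rfloor$. Name its states by distinct $h$-element subsets of $[k]$, the initial one being $H=\{1,\dots,h\}$. The plant has the states $[k]\cup\{x_0,d,f,g,g_0,g_1,y,\bot\}$, of which only $f$ and the trap $\bot$ are secret. The set $\Sigma_a=\Sigma_{uc}$ consists of the two letters $b\in\{0,1\}$, $\ev{ask}$ and $\ev{alarm}$. The transitions are as follows.
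\begin{itemize}
\item Letter $b$ leads from $x_0$ to $d$ and from $g$ to $g_b$, and loops at $d$ and on $[k]$.
\item Event $\ev{ask}$ leads from $x_0$ and $d$ to $f$ and loops at $y$.
\item An unobservable event $\ev{load}$ labels the path $x_0\to g\to1\to\cdots\to h$.
\item Each automaton transition $(C,b,C')$ is an event of $\Sigma_o\setminus\Sigma_a$. It leads from $g_b$ to $g$, maps $C$ bijectively onto $C'$, and leads from $[k]\setminus C$ to $\bot$.
\item For each accepting state $C$, an unobservable event $\ev{test}_C$ leads from $g$ to $y$ and from $[k]\setminus C$ to $\bot$.
\end{itemize}

For every word $b_1\cdots b_t$, the uncontrollable string $b_1\cdots b_t\,\ev{ask}$ reaches $f$. A solution must therefore generate a string
\begin{equation}\label{eq:run}
\ev{load}\;b_1e_1\cdots b_te_t\;\ev{test}_C\;\ev{ask},\qquad e_i=(C_i,b_i,C_i').
\end{equation}
Apply (F2) with $\ev{load}^{1+j}$, $j\in H$, in place of $\ev{load}$. Put $C_0'=H$ and $C_{t+1}=C$. Since $\bot$ is not reached, we obtain successively $C_i'\subseteq C_{i+1}$, and hence $C_i'=C_{i+1}$, for $0\le i\le t$. Thus $e_1\cdots e_t$ is an accepting run, and the automaton is universal.

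Conversely, suppose that it is universal. Offer every decision under which $\bot$ is reached neither unobservably nor by the next observable event. Given an accepting run, enable each controllable event only when \eqref{eq:run} uses it. The part of the estimate in $[k]$ is then the current state of the run, so all these decisions are offered. Hence \eqref{eq:run} is generated for every word, and the supervisor is a solution.

Finally, $n=k+8$ gives $N_n=O(q)$, and $|\Sigma|=O(q^2)$.
\end{proof}

\section{Intruders That Observe More}\label{sec:und}
The assumption $\Sigma_a\subseteq\Sigma_o$ cannot be removed from Theorem~\ref{thm:main}. This is so even in the nested case $\Sigma_o\subseteq\Sigma_a$, for which deterministic supervisors can be synthesized \cite{cui}.

\begin{mythm}\label{thm:und}
There are fixed event sets with $|\Sigma_o|=2$ and $\Sigma_a=\Sigma_o\cup\{\theta\}$ for which the existence of a solution is undecidable.
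\end{mythm}
\begin{proof}
Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write a configuration as a word over a finite alphabet $\Omega$ that lists finitely many cells, one of them tagged with the state, followed by an endmarker. For a non-halting configuration $C$, let $\mathrm{suc}(C)$ be the next configuration, of the same length, or $C$ itself if the head would leave the listed cells.

Let $R$ consist of the words $(a_1,b_1)\cdots(a_t,b_t)$ such that $a_1\cdots a_t$ is a non-halting configuration and $b_1\cdots b_t=\mathrm{suc}(a_1\cdots a_t)$. This language is regular and, because of the endmarker, prefix-free. For a given input, let $J$ be the regular set of its initial configurations, padded with any number of blanks. The machine runs forever on this input if and only if some set $D\supseteq J$ of non-halting configurations is closed under $\mathrm{suc}$.

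Let $\Sigma_o=\{\ev{tick},\ev{end}\}$ and $\Sigma_c=\{c_{ab}:a,b\in\Omega\}$. The remaining events are $\theta,\iota_0,\iota_1,\iota_2$. Encode $a\in\Omega$ by $\hat a=\theta^{\nu(a)}\ev{tick}$, where $\nu:\Omega\to\mathbb N$ is injective. Let $\Lg(G)$ consist of the prefixes of the strings
\begin{align}
&\iota_0\;\hat a_1\cdots\hat a_t\;\ev{end},\label{eq:t0}\\
&\iota_1\;c_{a_1b_1}\hat a_1\cdots c_{a_tb_t}\hat a_t\;\ev{end},\label{eq:t1}\\
&\iota_2\;c_{a_1b_1}\hat b_1\cdots c_{a_tb_t}\hat b_t\;\ev{end},\label{eq:t2}
\end{align}
where $a_1\cdots a_t\in J$ in \eqref{eq:t0}, and $(a_1,b_1)\cdots(a_t,b_t)\in R$ in \eqref{eq:t1} and \eqref{eq:t2}. Secret states are reached exactly by the complete strings \eqref{eq:t0} and \eqref{eq:t2}. All these languages are regular, so such a finite plant can be constructed. Each complete string \emph{displays} one configuration to the intruder.

Let $S$ be a solution, and let $D$ be the set of configurations displayed by complete generated strings. By (F1), $J\subseteq D$. By opacity, each $C\in D$ is displayed by a generated string \eqref{eq:t1}, so $C$ is non-halting. By (F2), the string \eqref{eq:t2} for the same word of $R$ is generated too, and it displays $\mathrm{suc}(C)$. Thus $D$ is closed under $\mathrm{suc}$.

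Conversely, let $D\supseteq J$ be a set of non-halting configurations closed under $\mathrm{suc}$. Let $U$ consist of the words of $R$ whose first components spell a member of $D$. After the decisions $\{c_{a_1b_1}\},\dots,\{c_{a_ib_i}\}$, offer every $\{c_{ab}\}$ such that $(a_1,b_1)\cdots(a_i,b_i)(a,b)$ is a prefix of a word in $U$. If there is none, or the past decisions have another form, offer only $\emptyset$. Since $R$ is prefix-free, the complete strings \eqref{eq:t1} and \eqref{eq:t2} that are generated are exactly those arising from $U$. Every generated string that ends in a secret state thus displays a member of $D$, which a generated string \eqref{eq:t1} also displays. Hence the supervisor is a solution.
\end{proof}

\section{Conclusion}\label{sec:con}
When the intruder observes no more than the supervisor, a supremal non-deterministic opacity-enforcing supervisor exists whenever any solution does, and it can be computed in time $2^{O(2^n/\sqrt n)}\mathrm{poly}(|\Sigma|)$. Its worst-case number of memory states is $2^{\Theta(2^n/\sqrt n)}$, and deciding existence is 2EXPTIME-complete. Both lower bounds already hold in the setting of \cite{xie}. One additional event observed only by the intruder makes the problem undecidable.

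We have not determined the constant in the exponent of the supremal supervisor's size. For deciding existence under equal observations, the bounds proved here are $2^{2^{\Omega(n)}}$ and $2^{O(2^n/\sqrt n)}\mathrm{poly}(|\Sigma|)$. Closing this gap and adding non-blocking requirements are left for future work.

\end{document}
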